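# MINIMAX REGRET AND THE PRICE OF ADAPTATION IN PIECEWISE STATIONARY LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear bandits in dimension $d$ whose parameter is constant on each of $M$ unknown segments of a horizon $T$. Existing upper bounds exceed the lower bound $\Omega(d\sqrt{MT})$ by logarithmic factors. We close this gap. For $d\ge2$ and $2\le M\le T/d^2$, the minimax expected regret over all action sets is
$$\Theta\Big(\sqrt{d\,\big(d+\log\log(T/M)\big)\,MT}\Big).$$
The upper bound needs no condition on the size or spacing of the changes. We then consider unknown $M$. For fixed $d$, the smallest factor $\rho$ such that one policy has regret at most $\rho\sqrt{MT}$ for every $M$ is $(\log T)^{1/4+o(1)}$. This price arises only when changes are few: one policy attains the minimax rate for all $\log T\le M\le T^{0.99}$.

***Index Terms*—** Change Detection, Linear Bandits, Non-stationary Bandits, Minimax Regret

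## 1. INTRODUCTION

A bandit learner sees only the reward of the action it takes, so it pays for information with regret [1]. When the environment can change, it must keep paying to find out whether its estimates are still valid.

Two remedies are common. Forgetting methods discard old data at a preset rate [2]. Detection methods test new data against old estimates and restart when the two disagree. With randomly scheduled exploration, detection methods can work without knowing the number of changes [3, 4].

For linear bandits with $K$ actions, Meng and Wu [5] give the lower bound $\Omega(d\sqrt{MT})$ and propose the detection method LBCD-AW. They assume that $M\le\sqrt T$ and that each change moves the mean of every action by at least $\Delta$. With $M$ and $\Delta$ known, unit noise and confidence parameter $1/T$, their Theorem 3 gives regret of order
$$\sqrt{d(d+\log T)MT}\,\log T+\sqrt d\,\big(MK\Delta^{-2}\log T\big)^{3/2}.$$
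The best general guarantees we know of are those of ADA-OPKB [6], namely $\widetilde O(d\sqrt{MT})$ and $\widetilde O(\sqrt{dMT\log K})$, with $M$ unknown. The first of these rates is also stated for MASTER [7] and, for detectable and well-separated changes, for DAL [8]. All these bounds hide powers of $\log T$. In the stationary problem, by contrast, the expected regret is $O(d\sqrt T)$ on every compact action set [9].

This paper determines which extra factors are necessary for expected regret. It rests on two observations.

First, a detector need not have a small false alarm probability. A low threshold can be used to raise the exploration rate briefly, and a high threshold can then confirm the change from the extra data. This replaces $\log T$ by $\log\log(T/M)$ on every action set.

Second, a learner's exploration rate cannot fluctuate at all time scales at once. Changes placed at a scale where it is nearly steady show that the iterated logarithm is necessary, and that ignorance of $M$ costs $(\log T)^{1/4-o(1)}$. A second algorithm matches the exponent $1/4$.

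Several ingredients come from earlier work. The log-determinant design is from [10], and its use with inverse propensity estimates for change detection is from [6]. Warning limits that raise the sampling rate are classical in process control [11]. Random checks at many scales go back to [3, 4], and Zhang [12] retunes a multi-armed bandit algorithm when auxiliary routines have gathered enough evidence. Our lower bounds use a multi-scale averaging argument in the spirit of [13, 14] and the second-moment method for sparse mixtures [15]. Iterated logarithms also occur in offline change point testing [16].

## 2. PROBLEM FORMULATION AND LOWER BOUNDS

The action set $\mathcal A\subset\mathbb R^d$ is compact, spans $\mathbb R^d$, and has $K\in[2,\infty]$ elements. In round $t$ the learner plays $A_t\in\mathcal A$ and observes $X_t=\langle A_t,\theta_t\rangle+\eta_t$. The noise is i.i.d., centered and 1-sub-Gaussian. The parameters are fixed in advance and lie in
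$$\Theta=\{\theta:\ |\langle a,\theta\rangle|\le1\text{ for all }a\in\mathcal A\}.$$
After rescaling, this contains the model of [5]. The horizon $T\ge2$ is known. A *segment* is a maximal interval of $\{1,\dots,T\}$ on which $\theta_t$ is constant.

Let $g_\theta(a)=\max_{a'\in\mathcal A}\langle a'-a,\theta\rangle\in[0,2]$ and $g_t=g_{\theta_t}(A_t)$. For a given policy, $R_M(T)$ is the supremum of $\mathbb E\sum_{t\le T}g_t$ over sequences with at most $M\le T$ segments. We write
$$\kappa=\min\{d,\log K\},\qquad \operatorname{ll}(z)=\log\log(16z).$$
The letters $c$ and $C$ denote positive universal constants that may change from line to line. All proofs are in the appendix.

**Theorem 1.** *Let $\mathcal A$ be the Euclidean unit ball with $d\ge2$, and let the noise be standard Gaussian. If $2\le M\le T/d^2$, then every policy, even one that knows $M$, satisfies*
$$R_M(T)\ge c\sqrt{d\,(d+\operatorname{ll}(T/M))\,MT}.$$

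Thus the rate $d\sqrt{MT}$ is not attainable in general. The next theorem shows that a policy with small stationary regret pays for each change separately, up to nearly $\log T$ changes.

**Theorem 2.** *Take the action set and noise of Theorem 1. Let $T\ge T_0(d)$ and $\sqrt T\le B\le T^{0.51}$. Every policy with $R_1(T)\le B$ satisfies*
$$R_M(T)\ge \frac{c\,M\,dT}{B\log\log T}\qquad\text{for all }\ C\le M\le\frac{\log T}{\log\log T}.$$

Both theorems also hold on a sufficiently fine finite net of the ball. A policy on the net is a policy on the ball, and the two regrets differ by an arbitrarily small amount.

## 3. PROPOSED ALGORITHMS

Put $\epsilon_j=2^{4-j}$ for $j\ge0$, and $b=2^{14}d$. For a reference parameter $v\in\Theta$, define the norm
$$\|u\|_{v,j}=\max_{a\in\mathcal A}\frac{|\langle a,u\rangle|}{\epsilon_j+g_v(a)} .$$
It satisfies $\|u\|_{v,j}\le\|u\|_{v,j+1}\le2\|u\|_{v,j}$. Let $P_{v,j}$ be a distribution on $\mathcal A$ that minimizes
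$$\mathbb E_{A\sim P}\,g_v(A)-\frac{\epsilon_j}{d}\log\det V,\qquad V=\mathbb E_{A\sim P}AA^\top .$$
A minimizer exists by compactness.

Each *call* of the *monitor* $(v,k,z)$ takes one round. It plays $A\sim P_{v,k}$, observes $X$, and stores the *record* $Z=V^{-1}AX$. The monitor is *raised* whenever, for some $0\le i\le k$, it has at least $bz2^{i+k}$ records and the mean $\bar Z$ of the last $bz2^{i+k}$ satisfies $\|\bar Z-v\|_{v,i}>1/8$.

Algorithm 1 combines two monitors. The confirming monitor explores faster and has a stricter confidence level, but it is called only during warnings.

> **Algorithm 1: EPOCH$(J,x)$**, for integers $J\ge0$ and $x\ge2\kappa+10$
>
> Set $h=\lceil\log_2(J+3)\rceil$ and $v=0$. For stages $j=0,\dots,J$:
>
> 1. Create the *warning* monitor $(v,j,x)$ and the *confirming* monitor $(v,\max\{j-h,0\},2^hx)$.
> 2. Repeat $n_j=bx4^j$ times:
>    - If the warning monitor is raised, call the confirming monitor. Abort instead if this would bring its number of calls above $2^{-h}n_j$.
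>    - If the confirming monitor is raised, abort.
>    - Call the warning monitor.
> 3. Let $\bar Z$ be the mean of the warning monitor's $n_j$ records. Replace $v$ by a minimizer of $\|v'-\bar Z\|_{v,j}$ over $v'\in\Theta$.
>
> Return $v$.

The two-monitor algorithm **LB-TM$(J,x)$** runs EPOCH$(J,x)$ repeatedly, starting afresh after each return or abort.

The best depth $J$ depends on $M$. When $M$ is unknown, the spot-check algorithm **LB-SC** lowers $J$ once it finds evidence that its regret is too large. It gathers this evidence by occasionally learning the environment from scratch and testing an action it has just played.

LB-SC takes a budget $B>0$. Set $L=\lceil\log_2T\rceil+3$ and $x=\lceil2\kappa+6\log L\rceil+10$. Let $J_0$ be the largest integer with $2^{J_0}\le T/B$ and $bx4^{J_0}\le T$. If $J_0<0$, play arbitrarily. Otherwise run phases $J=J_0,J_0-1,\dots,0$ until time runs out. In phase $J$, for $0\le j<J$, put
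$$q=\gamma\min\Big\{\frac{2^J}{T},\frac1{Lbx2^J}\Big\},\quad p_j=q2^{-j},\quad w_j=\min\{1,L^22^{j-J}\},\quad \tau_j=4bx4^j .$$
Here $\gamma\le1/100$ is a small universal constant. Call $j$ *short* if $L2^j\le2^J$.

> **Algorithm 2: phase $J$ of LB-SC**
>
> 1. Set the score to zero. Start LB-TM$(J,x)$ as the main process, with depth $J$.
> 2. Each round is played by the most recently launched check that is still pending, or by the main process if there is none. Let $k_t$ be the depth of the process that plays round $t$.
> 3. After round $t$, set $\omega=1$ if the main process played it, and $\omega=1/L$ otherwise. Launch at most one check, choosing each depth $j<k_t$ with probability $p_j/\omega$. The check keeps $A_t$ and the weight $\omega$.
> 4. The check's *first test* runs EPOCH$(j,x)$ with deadline $t+\tau_j$. A test is *positive* if it returns, by its deadline, a vector $v$ with $g_v(A_t)\ge3\epsilon_j$. A positive first test adds $\omega w_j$ to the score.
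> 5. If the first test is positive and $j$ is short, a *second test* runs EPOCH$(j,Lx)$ with deadline $t+2L\tau_j$. If positive, it adds $\omega$. A check ends when it has no test left or a deadline expires.
> 6. When the score reaches 1, discard all processes and end the phase.

Inequality (6) in the appendix shows that the launch probabilities sum to less than one.

## 4. REGRET BOUNDS OF THE ALGORITHMS

We begin with two facts about the norms and the records.

**Lemma 1.** *If $\theta,v\in\Theta$ and $\|\theta-v\|_{v,i}\le1/4$, then on $\mathcal A$,*
$$\tfrac12(\epsilon_i+g_v)\le\epsilon_i+g_\theta\le\tfrac32(\epsilon_i+g_v).$$
*In particular, $\|\cdot\|_{\theta,i}\le2\|\cdot\|_{v,i}$.*

**Lemma 2.** *We have $\mathbb E_{P_{v,k}}g_v\le\epsilon_k$. If $i\le k$ and $\bar Z$ is the mean of $\ell$ independent records drawn from $P_{v,k}$ under $\theta\in\Theta$, then*
$$\Pr\big(\|\bar Z-\theta\|_{v,i}>2^{-8}\big)\le\exp\big(2\kappa-\ell/(b2^{i+k})\big).$$

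### 4.1. Regret Bound of LB-TM

Since LB-SC interrupts its processes, Lemmas 3–5 are stated for a wider model. The parameter in each round may depend on the past, and a run may be paused or cut off on the basis of the past. A *stretch* is a maximal sequence of consecutive rounds of the run that have the same parameter.

**Lemma 3.** *Let $z\ge2\kappa+1$, and suppose the monitor $(v,k,z)$ is called at most $bz4^k$ times. In a stretch with parameter $\theta$, let $i$ be the largest index in $\{0,\dots,k\}$ with $\|\theta-v\|_{v,i}\le1/4$. Each call in the stretch has conditional expected regret at most $2\epsilon_i$. If $i<k$, the expected number of calls in the stretch made while the monitor is not raised is at most $4bz2^{i+k}$.*

The product of these two bounds does not depend on $i$. This is why no minimum change size is needed.

**Lemma 4.** *EPOCH$(J,x)$ has the following properties.*

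*(a) It uses at most $2bx4^J$ rounds, and at least $bx4^J$ if it returns.*

*(b) Outside an event of probability $2(J+3)^3e^{2\kappa-x}$, a run that faces a single parameter $\theta$ does not abort, and any vector $v$ it returns satisfies $\|\theta-v\|_{v,J}\le1/16$.*

*(c) Its expected regret is at most $Cbx2^J\,\mathbb Em$, where $m$ is the number of stretches it meets.*

We call the exceptional event in (b) a *failure*.

**Lemma 5.** *If $x\ge2\kappa+3\log(J+3)+10$, then over at most $T$ rounds and at most $M$ stretches, LB-TM$(J,x)$ has expected regret at most $C(T2^{-J}+Mbx2^J)$.*

Balancing the two terms gives the first main result.

**Theorem 3.** *For every action set, LB-TM tuned with $M$ and $T$ satisfies*
$$R_M(T)\le C\sqrt{d\,(\kappa+\operatorname{ll}(T/M))\,MT}.$$

Since $\kappa\le d$, this matches Theorem 1 up to a universal constant, jointly in $d$, $M$ and $T$. In particular, the regret is $O(d\sqrt{MT})$ whenever $d\ge\operatorname{ll}(T/M)$. Compared with [5], the powers of $\log T$, the term in $(MK/\Delta^2)^{3/2}$, and both assumptions on the changes are gone.

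### 4.2. Regret Bound of LB-SC

Write $B_J=T2^{-J}$. The *unstopped* phase is Algorithm 2 run until round $T$ with step 6 ignored.

**Lemma 6.** *Let $U=B_J+Mbx2^J$, and let $\gamma$ be small enough. From any starting round, the unstopped phase $J$ has expected regret at most $CU$ and expected final score at most $CqU$. The constant $C$ does not depend on $\gamma$.*

So a phase whose depth is small enough for $M$ rarely ends. For deeper phases, we show that the score reaches 1 before much regret accumulates.

**Theorem 4.** *Let $D=\kappa+\operatorname{ll}(T)$. For every action set and every $B>0$, LB-SC satisfies, simultaneously for all $M$,*
$$R_M(T)\le C\Big(\sqrt{dDMT}+B+\min\{M,\log T\}\,\frac{dDT}{B}\Big).$$

For fixed $d$, Theorem 2 shows that the last term is necessary up to powers of $\log\log T$.

**Corollary 1.** *(a) With $B=\sqrt{dDT\log T}$, LB-SC has $R_M(T)\le C\sqrt{dD(M+\log T)T}$ for all $M$.*

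*(b) With $B=\sqrt{dDT}(\log T)^{1/4}$, it has $R_M(T)\le C(\log T)^{1/4}\sqrt{dDMT}$ for all $M$.*

*(c) On the unit ball with standard Gaussian noise and fixed $d\ge2$,*
$$\inf_{\rm policies}\ \max_{1\le M\le T}\frac{R_M(T)}{\sqrt{MT}}=(\log T)^{1/4+o(1)} .$$

Part (a) gives the rate of Theorem 3 without knowledge of $M$ whenever $\log T\le M\le T^{0.99}$.

## 5. CONCLUSIONS

We determined the minimax regret of piecewise stationary linear bandits up to a universal constant. For fixed dimension, we also determined the cost of not knowing $M$ up to powers of $\log\log T$. Those powers, and the exact dependence of that cost on $d$, remain open. Our guarantees hold in expectation. The constants are large, and we make no claim about empirical performance.

## APPENDIX A. PROOFS OF THE LOWER BOUNDS

### A.1. Common construction

Let $\theta^0=e_1/2$ and $\theta^{i,u}=(e_1+ue_i)/2$, where $i\ge2$ and $0<u\le1$. For $a$ in the ball,
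$$g_{\theta^0}(a)=\frac{1-a_1}2\ge\frac14\sum_{i\ge2}a_i^2,\qquad g_{\theta^{i,u}}(a)\ge\frac{u^2}{12}-\frac34a_i^2 .$$
The second bound uses $\sqrt{1+u^2}\ge1+u^2/3$ and $ua_i\le u^2/6+3a_i^2/2$.

Let $n$ be a power of two, and let $\mathbb P_0$ be the law under the constant parameter $\theta^0$. Suppose the policy has expected regret at most $B$ in the first $n$ rounds under $\mathbb P_0$. Then we can fix $i\ge2$ with $\mathbb E_0\sum_{t\le n}A_{t,i}^2\le Q:=8B/d$. For a dyadic interval $I\subset\{1,\dots,n\}$ of length $\ell$, put
$$Y_I=\frac n{Q\ell}\sum_{t\in I}A_{t,i}^2 .$$
At each length, the average of $\mathbb E_0Y_I$ is at most 1. Call $I$ *hot* if $Y_I>16$. If the parameter is $\theta^{i,u}$ on $I$ and $I$ is not hot, then
$$\sum_{t\in I}g_t\ge u^2\ell/12-12Q\ell/n. \tag{1}$$

Call $t\in I$ *early* if $\sum_{s\in I,\,s\le t}A_{s,i}^2\le16Q\ell/n$. This is decided before $X_t$ is seen. All rounds of $I$ are early exactly when $I$ is not hot. The mean shifts $\mu_t=uA_{t,i}/2$ satisfy
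$$\sum_{t\in I\text{ early}}\mu_t^2\le4u^2Q\ell/n. \tag{2}$$

Let $\Phi(\ell)$ be the average of $\mathbb E_0\sqrt{Y_I}$ over dyadic intervals of length $\ell$. By concavity, $\Phi$ is nondecreasing and takes values in $[0,1]$. Moreover,
$$\sqrt{\frac{y+y'}2}-\frac{\sqrt y+\sqrt{y'}}2\ge\frac1{25}\qquad\text{if }0\le y\le8\text{ and } y'\ge16. \tag{3}$$
Indeed, on this range the left side decreases in $y$ and increases in $y'$, and at $(8,16)$ it equals $\sqrt{12}-\sqrt2-2>1/25$.

### A.2. Proof of Theorem 1

**One change.** Let $n\ge d^2$ be a power of two larger than a universal constant, and set $B=\sqrt{dn\log\log n}/150$. Then $336B\le n^{4/5}$.

Consider the finite family consisting of the constant sequence $\theta^0$ and all sequences that switch once from $\theta^0$ to some $\theta^{i,u}$. Here $u^2=336B/\ell$, and $\ell\in[n^{4/5},n/2]$ is a power of two. Suppose a policy has expected regret at most $B$ on every member, and apply A.1.

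Fix such an $\ell$. Choose a dyadic interval of length $2\ell$ uniformly at random, and let $I^-$ and $I^+$ be its halves. Let $\mathbb P_1$ be the law when the parameter switches to $\theta^{i,u}$ at the start of $I^+$. Include the random interval in both $\mathbb P_0$ and $\mathbb P_1$.

The two laws agree before $I^+$, and $\mathbb E_0Y_{I^-}\le2$. Hence $\mathbb P_1(Y_{I^-}>8)\le1/4$. If $I^+$ is not hot, (1) gives regret at least $28B-6Q\ge4B$, so this has $\mathbb P_1$-probability at most $1/4$. Therefore
$$E=\{Y_{I^-}\le8,\ Y_{I^+}>16\}\quad\text{satisfies}\quad\mathbb P_1(E)\ge1/2.$$

Stop the history just before the reward of the first round of $I^+$ that is not early, or at the end of $I^+$ if there is none. The stopped history determines $E$. By (2) and the chain rule, the divergence of its law under $\mathbb P_1$ from its law under $\mathbb P_0$ is at most
$$2u^2Q\ell/n=5376B^2/(dn)\le\tfrac14\log\log n .$$
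By data processing, this divergence is at least $\frac12\log(1/\mathbb P_0(E))-\log2$. So $\mathbb P_0(E)\ge1/(4\sqrt{\log n})$, and (3) gives
$$\Phi(2\ell)-\Phi(\ell)\ge\frac1{100\sqrt{\log n}} .$$
There are at least $\frac15\log_2n-1$ admissible lengths. For large $n$ this contradicts $\Phi\le1$. Thus every policy has regret greater than $B$ on some member of the family.

The vectors of expected regrets achievable by randomized policies form a convex set. Separating this set from the vectors whose coordinates are all at most $B$ gives a prior on the family under which every policy has regret at least $B$.

**No change.** By [1, Theorem 24.2] and its proof, for $n\ge d^2$ every policy on the ball has regret at least $d\sqrt n/(16\sqrt3)$ for some $\theta\in\{\pm\sqrt{d/(48n)}\}^d\subset\Theta$. Separation again gives a prior with regret at least $cd\sqrt n$.

Take the better of the two priors, using the second when $n$ is bounded. For every power of two $n\ge d^2$, this gives a prior on sequences with at most two segments that forces regret $c\sqrt{d(d+\operatorname{ll}(n))n}$.

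**Many changes.** Let $n$ be the largest power of two not exceeding $T/\lfloor M/2\rfloor$, so that $n\ge T/M\ge d^2$. Concatenate $\lfloor M/2\rfloor\ge M/3$ independent draws from this prior, and keep the last parameter until round $T$. The result has at most $M$ segments. The history before a block is independent of that block's draw, so it acts only as private randomness. Summing the lower bound over the blocks proves the theorem. ∎

### A.3. Proof of Theorem 2

Let $n$ be the largest power of two not exceeding $T$, and apply A.1. Write $\Gamma=\log\log T$, and let $H$ be the power of two in $[\log^3T,2\log^3T)$. Throughout, $T$ is large in terms of $d$.

**A scale with few hot intervals.** At least $\log T/(11\Gamma)$ powers of $H$ lie in $[T^{0.6},T^{0.9}]$. One of them, $\ell$, therefore satisfies
$$\Phi(H\ell)-\Phi(\ell)\le\beta:=11\Gamma/\log T .$$
Choose a dyadic interval $P$ of length $H\ell$ uniformly at random. Let $N$ be the number of hot intervals among its $H$ children of length $\ell$.

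With probability at least $3/4$ we have $Y_P\le4$. In that case at least $H/2$ children have $Y_I\le8$, and $N\le H/4$. Pair each hot child with a distinct child having $Y_I\le8$. By (3) and concavity,
$$\sqrt{Y_P}-\frac1H\sum_I\sqrt{Y_I}\ge\frac{2N}{25H}.$$
The left side is always nonnegative, so $\mathbb E_0[N\mathbf 1\{Y_P\le4\}]\le12.5\beta H$. By Markov's inequality we can fix $P$ with $\mathbb P_0(N\le50\beta H)\ge1/2$.

**The environment.** Mark each child of $P$ independently with probability $\pi=M/(8H)$. Use $\theta^{i,u}$ on marked children and $\theta^0$ elsewhere, where
$$r=2\Gamma,\qquad u^2=\frac{n}{4(r+1)Q\ell}\le1 .$$
Since $Q\ell/n\le CT^{0.41}$ and $u^2\ell\ge T^{0.48}$, (1) shows that a marked child that is not hot contributes regret at least
$$u^2\ell/24\ge c\,dT/(B\Gamma). \tag{4}$$

Let $F$ be the event that no marked child is hot. Let $\Lambda_I$ be the likelihood ratio of $\theta^{i,u}$ to $\theta^0$ for the rewards in the early rounds of $I$. If $I$ is not hot, this is the full likelihood ratio on $I$. Summing over markings gives
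$$\Pr(F)=\mathbb E_0\prod_I\big(1-\pi+\pi\Lambda_I\mathbf 1\{I\text{ not hot}\}\big)\ge\mathbb E_0\Big[\Lambda\exp\Big(-2\pi\sum_{I\text{ hot}}\Lambda_I\Big)\Big], \tag{5}$$
where $\Lambda=\prod_I(1-\pi+\pi\Lambda_I)$.

Under $\mathbb P_0$ and given the history before $I$, the variable $\Lambda_I$ has mean 1. By (2), its $p$-th conditional moment is at most $\exp\big(p(p-1)/(2r+2)\big)$ for $p\ge1$. Taking $p=2$ and $p=r+1$ yields
$$\mathbb E_0\Lambda=1,\qquad\mathbb E_0\Lambda^2\le e^{2\pi^2H}=1+o(1),\qquad \mathbb E_0[\Lambda_I\mathbf 1\{\Lambda_I>e\}]\le e^{-r/2}=\frac1{\log T}.$$
So with $\mathbb P_0$-probability at least $1/4$, all three of the following hold:
$$N\le50\beta H,\qquad \Lambda\ge\tfrac12,\qquad \sum_I\Lambda_I\mathbf 1\{\Lambda_I>e\}\le\frac{8H}{\log T}.$$
On this event, $2\pi\sum_{I\text{ hot}}\Lambda_I\le\frac M4(50e\beta+8/\log T)\le C$, because $M\le\log T/\Gamma$. By (5), $\Pr(F)\ge c_1$ for a universal $c_1>0$.

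By Chebyshev's inequality, the number of marks lies in $[M/16,M/4]$ with probability at least $1-32/M$. If $M\ge64/c_1$, some fixed marking of such a size gives $F$ probability at least $c_1/2$. It has at most $M/2+1\le M$ segments, and (4) completes the proof. ∎

## APPENDIX B. PROOFS FOR LB-TM

**Proof of Lemma 1.** Let $f(\theta)=\max_a\langle a,\theta\rangle$. For every $a$,
$$\langle a,\theta\rangle\le f(v)-g_v(a)+\tfrac14(\epsilon_i+g_v(a))\le f(v)+\epsilon_i/4 .$$
An action that is optimal for $v$ shows that $f(\theta)\ge f(v)-\epsilon_i/4$. Hence
$$|g_\theta(a)-g_v(a)|\le\epsilon_i/4+\tfrac14(\epsilon_i+g_v(a))\le\tfrac12(\epsilon_i+g_v(a)).\qquad∎$$

**Proof of Lemma 2.** First-order optimality of $P=P_{v,k}$ in the direction of a point mass at $a$ gives
$$g_v(a)-\frac{\epsilon_k}d\|a\|_{V^{-1}}^2\ge\mathbb E_Pg_v-\epsilon_k .$$
Taking $a$ optimal for $v$ proves the first claim. Since $\mathbb E_Pg_v\ge0$, we also obtain $\|a\|^2_{V^{-1}}\le d(\epsilon_k+g_v(a))/\epsilon_k$.

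Put $s=d/(\epsilon_i\epsilon_k)$. Then $\|a\|_{V^{-1}}^2\le288s$, and the vectors $w=\pm a/(\epsilon_i+g_v(a))$ satisfy $\|w\|^2_{V^{-1}}\le s$. In particular, $\|u\|_{v,i}\le\sqrt s\,\|V^{1/2}u\|_2$.

It follows that there is a set $\mathcal W$ of at most $\min\{2K,5^d\}\le e^{2\kappa}$ vectors, each with $\|w\|_{V^{-1}}^2\le s$, such that $\|u\|_{v,i}\le2\max_{w\in\mathcal W}\langle w,u\rangle$ for all $u$. We may take either the vectors above or the image under $\sqrt sV^{1/2}$ of a $1/2$-net of the unit sphere.

Fix $w\in\mathcal W$ and let $Y=w^\top V^{-1}A$. Then $\mathbb EY^2\le s$, $|Y|\le17s$ and $\mathbb E[Y\langle A,\theta\rangle]=\langle w,\theta\rangle$. Take $\lambda=2^{-9}/(6s)$, so that $|\lambda Y|\le1/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\lambda\langle w,Z\rangle}\le\mathbb Ee^{\lambda Y\langle A,\theta\rangle+\lambda^2Y^2/2}\le\exp\big(\lambda\langle w,\theta\rangle+3\lambda^2s\big).$$
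Chernoff's bound gives
$$\Pr(\langle w,\bar Z-\theta\rangle>2^{-9})\le e^{-2^{-18}\ell/(12s)}\le e^{-\ell/(b2^{i+k})}.$$
A union bound over $\mathcal W$ finishes the proof. ∎

Given the history at the start of a stretch (or at the monitor's creation, if later), the records that a monitor gathers in the stretch form an initial part of an i.i.d. sequence. Below we apply Lemma 2 only to fixed windows of that sequence. This is valid however the calls are timed or stopped.

**Proof of Lemma 3.** The index $i$ exists because $\|\theta-v\|_{v,0}\le2/16$. Lemma 1 gives $g_\theta\le\epsilon_i/2+3g_v/2$. By Lemma 2, the expected regret of a call is then at most $\epsilon_i/2+3\epsilon_k/2\le2\epsilon_i$.

Suppose $i<k$, so that $\|\theta-v\|_{v,i+1}>1/4$. Let $\ell=bz2^{i+1+k}$. Consider a call preceded in the stretch by at least $2^r\ell$ and fewer than $2^{r+1}\ell$ calls, where $r\ge0$. The limit on the number of calls ensures that $i+1+r\le k$.

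Let $\bar Z$ be the mean of the last $2^r\ell$ records. If the monitor is not raised, then $\|\bar Z-v\|_{v,i+1}\le\|\bar Z-v\|_{v,i+1+r}\le1/8$. This forces $\|\bar Z-\theta\|_{v,i+1}>1/8$, which has probability at most $e^{2\kappa-z2^r}\le e^{-2^r}$. The expected count is therefore at most $\ell+\sum_{r\ge0}2^r\ell e^{-2^r}\le2\ell$. ∎

**Proof of Lemma 4.** (a) Since $2^h\ge4$, a stage uses at most $\frac54n_j$ rounds, and a completed stage uses at least $n_j$. Summing over $j$ gives the claim.

(b) Call the reference of stage $j$ *good* if $\|\theta-v\|_{v,j}\le1/16$. The initial reference $v=0$ is good. Suppose the reference of stage $j$ is good, and put $\zeta=e^{2\kappa-x}$. A monitor can then be raised only if one of its windows has $\|\bar Z-\theta\|_{v,i}>1/16$. There are three bad events.

- *The limit on confirming calls causes an abort.* At each step the warning monitor is raised with probability at most $(J+1)\zeta$. By Markov's inequality, this event has probability at most $2^h(J+1)\zeta\le2(J+3)(J+1)\zeta$.
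- *The confirming monitor is ever raised.* This has probability at most $n_j(J+1)e^{2\kappa-2^hx}\le\zeta$. Indeed, $K\ge d$ gives $\log d\le\kappa$, so $\log(n_j(J+1))\le10+\kappa+x+3J\le(J+2)x\le(2^h-1)x$.
- *The final mean has $\|\bar Z-\theta\|_{v,j}>2^{-8}$.* This has probability at most $\zeta$.

If none occurs, the new reference $v^+$ satisfies $\|v^+-\theta\|_{v,j}\le2^{-7}$. By Lemma 1, $\|v^+-\theta\|_{\theta,j+1}\le2^{-5}$. Applying Lemma 1 again, with $\theta$ as the reference, gives $\|\theta-v^+\|_{v^+,j+1}\le2^{-4}$. So $v^+$ is good. Over all stages, the bad events have total probability at most $2(J+1)(J+2)^2\zeta\le2(J+3)^3\zeta$.

(c) Fix a stage $j$ with an arbitrary reference. Charge each call the bound $2\epsilon_i$ from Lemma 3. For a monitor $(v,k,z)$, the calls made while it is not raised have expected total charge at most $2\epsilon_k$ per call, plus $2^7bz2^k$ per stretch if $k>0$.

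For both monitors, $\epsilon_k$ times the number of calls is at most $\epsilon_jn_j=16bx2^j$. For both, $z2^k=x2^j$ whenever $k>0$. So these calls have expected total charge at most $Cbx2^j\,\mathbb Em$. They include every confirming call.

Each remaining call is a warning call that directly follows a confirming call. If the two lie in the same stretch, the warning call has no larger charge, since its index $i$ is no smaller. Otherwise it begins a stretch and has regret at most 2. The stage thus has expected regret at most $Cbx2^j\,\mathbb Em$. Summing over $j\le J$ proves (c). ∎

**Proof of Lemma 5.** Let $N$ be the number of epochs. At most $M$ of them meet a change or are cut off, and at most $T/(bx4^J)$ return. Every other epoch is a failure, which has conditional probability at most $1/2$. Hence $\mathbb EN\le2M+2T/(bx4^J)$. The epochs meet at most $N+M$ stretches in total, so Lemma 4(c) gives the claim. ∎

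**Proof of Theorem 3.** Let $D'=\kappa+\operatorname{ll}(T/M)\ge1$. If $T<MdD'$, the trivial bound $2T$ suffices. Otherwise take
$$J=\Big\lfloor\tfrac12\log_2\frac{T}{MdD'}\Big\rfloor,\qquad x=\lceil2\kappa+3\log(J+3)\rceil+10\le CD',$$
and apply Lemma 5. ∎

## APPENDIX C. PROOFS FOR LB-SC

### C.1. Basic facts about the unstopped phase

Let $\bar\tau_j=2L\tau_j$ if $j$ is short, and $\bar\tau_j=\tau_j$ otherwise. A check of depth $j$ is pending for at most $\bar\tau_j$ rounds. By Lemma 4(a), it plays at most $\bar\tau_j/2$ of them. Summing two geometric series gives
$$\sum_{j<J}p_j\bar\tau_j\le20qbx2^J\le\frac1{5L}. \tag{6}$$

**Launches.** Given the past, a depth-$j$ check is launched after round $t$ with probability at most $Lp_j$. The expected weight launched at that depth is $p_j\mathbf 1\{j<k_t\}$.

Without conditioning on the past of the phase, the launch probability is at most $2p_j$. This follows by induction on $t$. If it holds before round $t$, then by (6) a check plays round $t$ with probability at most $2/(5L)$. The launch probability after round $t$ is then at most $p_j(1+2/5)$.

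**Verdicts.** Since $J+3\le L$, Lemma 4(b) shows that a first test fails with probability at most $L^{-3}$, and a second test with probability at most $\min\{L^{-3},1/T\}$. Suppose a test of $A_t$ faces only $\theta_t$ and does not fail. By Lemma 1, it can be positive only if $g_t\ge\epsilon_j$. It is positive if $g_t\ge5\epsilon_j$ and it receives enough rounds before its deadline.

**Second tests.** Each second test follows a score increment $\omega w_j$. Since $j$ is short and $\omega\ge1/L$,
$$Lbx2^j\le\omega w_j\cdot Lbx2^J. \tag{7}$$

### C.2. Proof of Lemma 6

Let $G\le2T$ be the expected regret and $S$ the expected final score. A check adds at most $2\omega$ to the score. We split $S$ into three parts.

- Checks whose interval $[t,t+\bar\tau_j]$ is not inside one segment contribute at most $2M\sum_jp_j\bar\tau_j\le40qMbx2^J$.
- Among the other checks, failed tests contribute at most $T\sum_jp_j(w_jL^{-3}+1/T)\le3qB_J$.
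- The remaining tests contribute at most $\mathbb E\sum_t\sum_j2p_j\mathbf 1\{g_t\ge\epsilon_j\}\le qG/4$, because $p_j=q\epsilon_j/16$.

Therefore $S\le q(G+40U)$.

By Lemma 5, the main process has expected regret at most $CU$. By Lemma 4(c), a test EPOCH$(j,z)$ has expected regret at most $Cbz2^j$, plus the same amount for each change point in $(t,t+\bar\tau_j]$. In all cases $z2^j\le x2^J$. The tests therefore contribute three terms.

- Change points contribute at most $Cbx2^J\cdot M\sum_j2p_j\bar\tau_j\le CU$.
- Apart from these, first tests contribute at most $CT\sum_jp_jbx2^j\le CqTLbx\le CB_J$.
- By (7), second tests contribute at most $CLbx2^JS$ in the same way.

Since $qLbx2^J\le\gamma$, we obtain $G\le CU+C\gamma(G+40U)$. For small $\gamma$ this gives $G\le CU$, and then $S\le CqU$. ∎

### C.3. Proof of Theorem 4

Note that $bx\le CdD$. If $J_0<0$ or $Mbx>T$, the trivial bound $2T$ suffices. Otherwise let $J_*$ be the largest $J\le J_0$ with $Mbx4^J\le T$, and put $B_*=B_{J_*}$. Then
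$$Mbx2^{J_*}\le B_*\le2B+2\sqrt{MbxT}. \tag{8}$$
Since $2^{J_0}\le T/B$, it is enough to bound the regret by $C(B_*+\min\{M,L\}\,bx2^{J_0})$.

**Phases $J\le J_*$.** Here $U\le2B_J$ and $qU\le2\gamma$. Fix $\gamma$ so small that Lemma 6 gives expected score at most $1/4$. Each such phase then reaches score 1 with conditional probability at most $1/4$. Their total expected regret is at most $C\sum_{r\ge0}4^{-r}2^rB_*\le CB_*$.

**Phases $J>J_*$.** Summing Lemma 6 over these phases gives $C(B_*+Mbx2^{J_0})$. It remains to prove the alternative bound $C(B_*+Lbx2^{J_0})$.

Let $k=\min\{k_t,J_*\}$. Considering the smallest $j$ with $g_t\ge5\epsilon_j$, if there is one, shows that
$$g_t\le10\epsilon_k+10\sum_{j<k}\epsilon_j\mathbf 1\{g_t\ge5\epsilon_j\}. \tag{9}$$

*The first term of (9).* Its sum is at most $10T\epsilon_{J_*}=160B_*$, plus the sum of $10\epsilon_{k_t}$ over rounds played by checks. In phase $J$, first tests contribute at most $CT\sum_jp_j\tau_j\epsilon_j\le CB_J$ in expectation. Second tests contribute at most $CLbx2^J$, by (7) and because the score in the actual phase stays below 2. Summing over phases gives $C(B_*+Lbx2^{J_0})$.

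*The second term of (9).* For $j<J_*$, define
$$(s_j,c_j)=\begin{cases}(2L\tau_j,\,1)&\text{if }L2^j\le2^{J_*},\\ (\tau_j,\,w_j)&\text{otherwise.}\end{cases}$$
In the first case $j$ is short. In both cases $1/c_j\le1+2^{J-J_*}/L$.

Call round $t$ *$j$-exposed* if $j<k_t$, $g_t\ge5\epsilon_j$, and $[t,t+s_j]$ lies inside one segment. Over the whole horizon, the last condition fails for at most $Ms_j$ rounds. By (8), the pairs $(t,j)$ that are not exposed contribute at most
$$10M\sum_{j<J_*}\epsilon_js_j\le CMbx2^{J_*}\le CB_*.$$

Now fix a phase $J>J_*$ and couple it with its unstopped version. Suppose a depth-$j$ check is launched after a $j$-exposed round. Only checks launched later can take rounds from it. By (6), their expected use of the next $s$ rounds is at most $s\sum_iLp_i\bar\tau_i/2\le s/10$. So they take more than $s/2$ of those rounds with probability at most $1/5$.

Apply this with $s=\tau_j$ and with $s=s_j$, and exclude failures of the tests. With probability at least $1-2/5-2L^{-3}\ge1/2$, the check adds at least $\omega c_j$ to the unstopped score.

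Let $\sigma$ be the last round of the actual phase. The checks launched after rounds $t\le\sigma$ add at most 6 to the unstopped score in total. To see this, note that less than 2 is added up to round $\sigma$. The checks pending after that round have distinct depths, and at most one of them has weight 1. Their total weight is thus at most 2, so they add at most 4 more.

Let $N_j$ be the number of $j$-exposed rounds in the actual phase. Whether $t\le\sigma$, and whether $t$ is exposed, are both determined before the launch that follows round $t$. Hence $\frac12\sum_{j<J_*}p_jc_j\,\mathbb EN_j\le6$. Since $1/q\le C(B_J+Lbx2^J)$,
$$\sum_{j<J_*}\epsilon_j\mathbb EN_j\le\frac Cq\Big(1+\frac{2^{J-J_*}}L\Big)\le C\Big(B_J+Lbx2^J+\frac{B_*}L+bx4^J2^{-J_*}\Big).$$
There are at most $L$ phases, and $bx4^{J_0}\le T$. Summing over $J_*<J\le J_0$ therefore gives $C(B_*+Lbx2^{J_0})$, as required. ∎

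### C.4. Proof of Corollary 1

Parts (a) and (b) follow from Theorem 4, using $\min\{M,\log T\}\le\sqrt{M\log T}$. Part (b) gives the upper bound in (c).

For the lower bound, suppose $R_M(T)\le\rho\sqrt{MT}$ for all $M$. We may assume $1\le\rho\le T^{0.01}$. Apply Theorem 2 with $B=\rho\sqrt T$ and $M=\lfloor\log T/\log\log T\rfloor$. It gives $\rho^2\ge cd\sqrt M/\log\log T$, and hence
$$\rho\ge c\sqrt d\,(\log T)^{1/4}(\log\log T)^{-3/4}.\qquad∎$$
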